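# A Short Proof of the Second-Order Identifiability Conditions of Joint Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper makes two contributions. First, it gives a short proof of the theorem of Lahat and Jutten that characterizes the singular points of the Fisher information matrix (FIM) in second-order joint independent subspace analysis (JISA). The setting is theirs: real data, invertible mixing matrices, and admissible positive definite source covariances, each source having the same dimension in all data sets. The proof rests on one singular value decomposition per data set, followed by adding an equation to its transpose. It replaces the multiset analogues of Schur's lemma and their case analysis. Second, the same argument shows that, for arbitrary real positive definite covariances, the FIM is singular if and only if two sources have a common summand. The theorem therefore extends to dimensions that vary between data sets, provided that irreducibility is strengthened to indecomposability. An example shows that it fails under irreducibility alone.

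**Keywords** Joint independent subspace analysis, identifiability, coupled decompositions, Fisher information, singular value decomposition, Schur's lemma

## 1 Introduction

A single mixture of Gaussian sources with independent, identically distributed samples cannot be separated, but several mixtures with correlated sources often can. For one-dimensional sources, this is independent vector analysis, whose identifiability conditions are given in [1, 2, 3]. The multidimensional version is joint independent subspace analysis (JISA) [4]. Lahat and Jutten [5, Theorem 4.1] showed that, for admissible data, JISA fails to be identifiable in exactly two scenarios. Either two sources in one data set are uncorrelated with all other data sets, or two sources have equivalent covariances on an isolated group of data sets.

The proof in [5] factorizes the Fisher information matrix (FIM) and reduces its singularity to an equation $LR=PL$ with $L$ block-diagonal. This equation is solved through two multiset analogues of Schur's lemma, each in a strict and a relaxed form, by an analysis of ten cases. The same authors develop the identifiability analysis further in [6]. The shortest earlier route that we know combines the reduction in [5] with the coupled Schur lemmas of Lahat, Jutten and Shapiro [7]. There, invariance of kernels and ranges shows that a non-zero $L$ is invertible [7, Section 4]. This yields a similarity, whereas covariances transform by congruence, so a second stage is needed to show that $L$ is a multiple of an orthogonal matrix [7, Section 6]. Both stages rely on irreducibility.

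The main observation of this paper is that the solutions $L$ need not be classified. In the bases of singular vectors of any solution, the two covariances agree entry by entry on the coordinates with non-zero singular values, whatever those values are. Irreducibility enters only at the end, to say how large this common part is.

Equation (4) below, and the whitening of each data set, are taken from [5]. After whitening, our Lemma 2 is a block form of a classical fact, usually proved by polar decomposition: an intertwiner between self-adjoint families yields unitarily equivalent parts of the two families (see [8, Chapter 1] and, for a single operator, [9, Section 4]). We claim no novelty for that principle. We prove the form that we need directly, and use no result of [5, 6, 7] other than the expression for the FIM.

Matrices are real unless stated otherwise. A partitioned matrix $S$ has $K\times K$ blocks $S^{[k,l]}$, and $S^{\mathcal D}$ is its principal submatrix on the data sets $\mathcal D\subseteq\{1,\dots,K\}$. A block-diagonal matrix $M$ has $K$ diagonal blocks $M^{[k]}$, possibly rectangular. Square roots are the symmetric positive definite ones.

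Section 2 gives the definitions and Section 3 states the lemma. Section 4 derives the theorem, and Section 5 compares the proofs. Appendix A proves the lemma. Appendices B and C contain complements that the proof does not use.

## 2 Basic Definitions

In this section, $S$ is a symmetric positive definite matrix with blocks of size $m^{[k]}\times m^{[l]}$, where $m^{[k]}\ge1$. It has *constant dimension* if $m^{[k]}=m$ for all $k$.

### 2.1 Equivalence, Summands, Irreducibility

**Definition 2.1 (Equivalence).** A matrix $P$ is *equivalent* to $S$ if $P=TST^\top$, where $T$ is block-diagonal with invertible blocks.

Equivalence preserves the rank of every block.

**Definition 2.2 (Splitting, summand).** A *splitting* of $S$ is an equivalent matrix $P$ such that

$$
P^{[k,l]}=\begin{bmatrix}C^{[k,l]}&0\\0&F^{[k,l]}\end{bmatrix}\quad\forall k,l, \tag{1}
$$

where $C^{[k,l]}$ has size $r_k\times r_l$ and $0\le r_k\le m^{[k]}$. The partitioned matrix $C$ is a *summand* of $S$, with dimensions $r_1,\dots,r_K$.

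The matrix $S$ is *irreducible* if no splitting has $0<r_k<m^{[k]}$ for all $k$. It is *indecomposable* if, in every splitting, $C$ or $F$ is empty.

Irreducibility is the notion of [5, Definition 2.1]. The distinction between the two notions parallels that between strong and ordinary coupled reducibility in [7, Definition 3.2].

### 2.2 Admissible Data

Data sets $k$ and $l$ are *linked* in $S$ if $S^{[k,l]}$ has a non-zero entry. The *components* of $S$ are the connected components of the resulting graph on $\{1,\dots,K\}$. We use the same terms for summands.

**Definition 2.3 (Admissible data).** The matrix $S$ is *admissible* if

1. each block is zero or has full rank, and
2. $S^{\mathcal D}$ is irreducible for each component $\mathcal D$ with $|\mathcal D|\ge2$.

*Remark 1.* This covers both the strict and the relaxed symmetric data of [5, Definition 2.3]. The relaxed clause there spells out irreducibility only when $S$ has several components. We require it also when there is one component, as the proof in [5] does (Cases B.5 and B.6). Without it the theorem is false (Example 1). The unitary clause adds nothing, since a positive definite matrix whose blocks are all orthogonal has $K=1$.

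We use admissibility only through the following property:

> **(I)** $S^{\mathcal D}$ is indecomposable for each component $\mathcal D$ with $|\mathcal D|\ge2$.

**Lemma 1.** *An admissible matrix of constant dimension satisfies* (I).

*Proof.* Consider a splitting (1) of $S^{\mathcal D}$. If $k$ and $l$ are linked, then $P^{[k,l]}$ is invertible. Its first $r_k$ rows are independent and vanish outside $r_l$ columns, so $r_k\le r_l$. By symmetry, $r_k=r_l$. Hence $r_k$ is constant on $\mathcal D$, and irreducibility leaves only the values $0$ and $m$. ∎

## 3 A Common-Summand Lemma

The following lemma assumes neither irreducibility nor any rank condition on the off-diagonal blocks.

**Lemma 2 (Common summand).** *Let $S_{ii}$ and $S_{jj}$ be symmetric positive definite partitioned matrices, with arbitrary block sizes. The equation*

$$MS_{jj}=S_{ii}N$$

*has a block-diagonal solution $(M,N)$ with $\operatorname{rank}M^{[k]}=r_k$ for all $k$ if and only if $S_{ii}$ and $S_{jj}$ have a common summand with dimensions $r_1,\dots,r_K$.*

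The proof is in Appendix A.

## 4 Identifiability of JISA

In JISA, one observes $K$ mixtures $x^{[k]}=A^{[k]}s^{[k]}$, with $A^{[k]}$ invertible. The vector $s^{[k]}$ stacks subvectors $s_i^{[k]}$ of length $m_i^{[k]}$. The $i$th source $(s_i^{[1]},\dots,s_i^{[K]})$ has a positive definite covariance $S_{ii}$, and distinct sources are uncorrelated. The analysis in [5, Section 4] is carried out for $m_i^{[k]}=m_i$.

Up to the order of the parameters and a positive factor, the Gaussian FIM of a pair $i\ne j$ is [4], [5, Eq. (4)]

$$
\mathcal H=\begin{bmatrix}S_{jj}\boxplus S_{ii}^{-1}&I\\ I&S_{jj}^{-1}\boxplus S_{ii}\end{bmatrix}, \tag{2}
$$

where $X\boxplus Y$ has blocks $X^{[k,l]}\otimes Y^{[k,l]}$. As in [5], the model is called *identifiable* if $\mathcal H$ is invertible for every pair.

### 4.1 Analyzing $\mathcal H$

Write an arbitrary vector as $z=(\mu^\top,-\nu^\top)^\top$, where $\mu$ and $\nu$ stack the vectorized blocks of two block-diagonal matrices $M$ and $N$, with blocks of size $m_i^{[k]}\times m_j^{[k]}$. For symmetric $X$, the rule $(B\otimes A)\operatorname{vec}Z=\operatorname{vec}(AZB^\top)$ gives

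$$
\mu^\top(X\boxplus Y)\mu=\sum_{k,l}\operatorname{tr}\big(M^{[k]\top}Y^{[k,l]}M^{[l]}X^{[l,k]}\big)=\operatorname{tr}(M^\top YMX).
$$

Therefore,

$$
\begin{aligned}
z^\top\mathcal Hz&=\operatorname{tr}(M^\top S_{ii}^{-1}MS_{jj})-2\operatorname{tr}(M^\top N)+\operatorname{tr}(N^\top S_{ii}NS_{jj}^{-1})\\
&=\big\|S_{ii}^{-1/2}(MS_{jj}-S_{ii}N)S_{jj}^{-1/2}\big\|_F^2 .
\end{aligned} \tag{3}
$$

The symmetric matrix $\mathcal H$ is thus positive semi-definite. It is singular if and only if

$$
MS_{jj}=S_{ii}N \tag{4}
$$

has a non-zero block-diagonal solution. In such a solution $M\ne0$, because $M=0$ forces $N=0$. Lemma 2 now gives the following.

**Proposition 4.1.** *For any positive definite $S_{ii}$ and $S_{jj}$, the matrix $\mathcal H$ is singular if and only if they have a non-empty common summand.*

### 4.2 Main Result: JISA Identifiability

Up to renumbering the data sets, the two scenarios of [5, Eqs. (17)–(19)] are as follows.

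**Scenario A.** There is a non-empty set $\mathcal D$ such that $S_{ii}^{[k,l]}$ and $S_{jj}^{[k,l]}$ vanish whenever $k\in\mathcal D$ and $l\ne k$.

**Scenario B.** There is a set $\mathcal D$ with $|\mathcal D|\ge2$ such that $S_{ii}^{[k,l]}$ and $S_{jj}^{[k,l]}$ vanish whenever $k\in\mathcal D$ and $l\notin\mathcal D$. Moreover, $m_i^{[k]}=m_j^{[k]}$ for $k\in\mathcal D$, and

$$S_{jj}^{\mathcal D}=\Psi S_{ii}^{\mathcal D}\Psi^\top$$

for a block-diagonal $\Psi$ with invertible blocks.

**Theorem 4.1 (JISA non-identifiability).** *Let the source covariances be real and positive definite. Suppose that they are admissible and of constant dimension or, more generally, that they satisfy* (I). *Then the model is not identifiable if and only if some pair $i\ne j$ is in Scenario A or Scenario B.*

*Proof.* Fix a pair. By Lemma 1, we may assume (I). By Proposition 4.1, it suffices to show that the pair is in one of the scenarios exactly when it has a non-empty common summand.

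In Scenario A, choose $k\in\mathcal D$ and whiten both sources in data set $k$. The first coordinate of that data set gives the common summand $[1]$. In Scenario B, $S_{jj}^{\mathcal D}$ is a common summand.

Conversely, let $C$ be a non-empty common summand. Choose $k$ with $r_k>0$, and let $\mathcal D$ and $\mathcal D_i$ be the components of $k$ in $C$ and in $S_{ii}$. Every link of $C$ is a link of $S_{ii}$, so $\mathcal D\subseteq\mathcal D_i$. If $|\mathcal D_i|=1$, then $\mathcal D=\mathcal D_i$. If $|\mathcal D_i|\ge2$, restrict the splitting to $\mathcal D_i$. Since $r_k>0$, property (I) forces $F$ to be empty there. Thus $S_{ii}^{\mathcal D_i}$ is equivalent to $C^{\mathcal D_i}$, so these two matrices have the same links, and again $\mathcal D=\mathcal D_i$.

The same holds for $j$, so $\mathcal D$ is a component of both sources. If $|\mathcal D|=1$, this is Scenario A. Otherwise, $S_{ii}^{\mathcal D}$ and $S_{jj}^{\mathcal D}$ are both equivalent to $C^{\mathcal D}$, which is Scenario B. ∎

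*Remark 2.* Although its derivation uses constant dimensions, the statement of [5, Theorem 4.1] is written with the symbols $m_i^{[k]}$. If these are allowed to vary with $k$, admissibility alone does not suffice (Example 2). Property (I) does, and Proposition 4.1 covers all remaining cases. Failures of identifiability that are specific to rectangular blocks were reported in [10].

## 5 Discussion

We have proved the identifiability theorem by a chain of three equivalences. A singular FIM corresponds to a non-zero solution of (4), such a solution to a common summand, and, under (I), a common summand to one of the two scenarios. Strict and relaxed data are handled together, as are equal and unequal source dimensions.

Table 1 locates the savings. The first step is only a shorter way to write the factorization in [5]. The substantial change is that one computation replaces both stages of the Schur argument. The lemmas of [7] apply to much more general matrix families, and we do not replace them in that generality.

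| Step | Proof in [5] | Using the lemmas of [7] | This paper |
|---|---|---|---|
| Null space of the FIM | Khatri–Rao identities | As in [5] | Identity (3) |
| Rank of a solution | Two Schur lemmas, ten cases | Invariant kernels and ranges | Zero blocks in (6) |
| Passage to congruence | Gram matrices of the solution are scalar | Further Schur lemma for coupled normal families | Sum (7) |
| Use of irreducibility | Within the Schur lemmas | In both stages | Last step only |

*Table 1: Comparison of the proofs.*

## A Proof of Lemma 2

Suppose that $MS_{jj}=S_{ii}N$. For each $k$, take a singular value decomposition

$$
(S_{ii}^{[k,k]})^{-1/2}M^{[k]}(S_{jj}^{[k,k]})^{1/2}=U^{[k]}\Sigma^{[k]}V^{[k]\top},
$$

with $U^{[k]}$ and $V^{[k]}$ orthogonal and the $r_k$ positive singular values listed first. Put

$$
T^{[k]}=U^{[k]\top}(S_{ii}^{[k,k]})^{-1/2},\qquad W^{[k]}=V^{[k]\top}(S_{jj}^{[k,k]})^{-1/2}.
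$$

The symmetric matrices $P=TS_{ii}T^\top$ and $R=WS_{jj}W^\top$ have identity diagonal blocks, and $TMW^{-1}=\Sigma$. Multiplying the equation by $T$ on the left and $W^\top$ on the right gives $\Sigma R=PN'$, where $N'=T^{-\top}NW^\top$ is block-diagonal. Comparing diagonal blocks gives $N'=\Sigma$, so

$$
\Sigma R=P\Sigma. \tag{5}
$$

For each source, gather the first $r_k$ coordinates of every data set into group 1, in the same order, and the remaining coordinates into group 2. Then $\Sigma=\begin{bmatrix}\Delta&0\\0&0\end{bmatrix}$, where $\Delta$ is diagonal with entries $\delta_a>0$, and (5) reads

$$
\begin{bmatrix}\Delta R_{11}&\Delta R_{12}\\0&0\end{bmatrix}=\begin{bmatrix}P_{11}\Delta&0\\P_{21}\Delta&0\end{bmatrix}. \tag{6}
$$

Hence $R_{12}=0$ and $P_{21}=0$. By symmetry, $P$ and $R$ are splittings, with summands $P_{11}$ and $R_{11}$. Adding $\Delta R_{11}=P_{11}\Delta$ to its transpose gives

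$$
(\delta_a+\delta_b)\,[R_{11}-P_{11}]_{ab}=0\quad\forall a,b. \tag{7}
$$

Thus $R_{11}=P_{11}$ is a common summand.

Conversely, let $P=TS_{ii}T^\top$ and $R=WS_{jj}W^\top$ be splittings with the same summand. Then (5) holds with $\Sigma^{[k]}=\begin{bmatrix}I_{r_k}&0\\0&0\end{bmatrix}$. The matrices $M=T^{-1}\Sigma W$ and $N=T^\top\Sigma W^{-\top}$ form a solution with the required ranks. ∎

*Remark 3.* Although Theorem 4.1 does not need it, this computation also yields the strict multiset Schur lemma [5, Lemma 3]. Let $LR=PL$ with $L\ne0$ block-diagonal. Suppose that $P$ and $R$, real or complex, are irreducible, have square invertible blocks, and are both Hermitian or both blockwise unitary. Transposes are now read as conjugate transposes, denoted by $\dagger$.

In either case, $LR^\dagger=P^\dagger L$. Decompose each $L^{[k]}$ without whitening, and use this second equation in place of symmetry. This gives a common summand $C$ with $\Delta C=C\Delta$. The coordinates that share one singular value $\delta>0$ therefore form a summand of both matrices. By the argument of Lemma 1, this summand is all of $P$ and all of $R$. Hence every $L^{[k]}$ is $\delta$ times a unitary matrix.

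## B Two Examples on the Hypotheses

Let $K=3$, $e=(1,1)^\top$ and $w=(1,-1)^\top$. In both examples, $S(t)$ has identity diagonal blocks, $S_{ii}=S(1/10)$ and $S_{jj}=S(1/20)$. These matrices are positive definite by diagonal dominance. Their off-diagonal blocks have full rank and no zero entries.

**Example 1 (One component, reducible).** Take dimensions $(2,2,2)$ and let every off-diagonal block be $\frac1{10}I+tee^\top$. Then $M^{[k]}=N^{[k]}=ww^\top$, $k=1,2,3$, solves (4).

**Example 2 (Admissible, varying dimensions).** Take dimensions $(2,1,1)$ and let every entry of every off-diagonal block be $t$. The matrices are irreducible, because one dimension equals 1. Then $M^{[1]}=N^{[1]}=ww^\top$, with all other blocks zero, solves (4).

In both examples $\mathcal H$ is singular, yet neither scenario holds. Since all data sets are linked, only Scenario B with $\mathcal D=\{1,2,3\}$ is possible. The identity diagonal blocks would force each $\Psi^{[k]}$ to be orthogonal. This would preserve the spectral norm of block $(2,3)$, which is $\frac1{10}+2t$ in Example 1 and $t$ in Example 2.

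## C From the FIM to Exact Uniqueness

Lemma 2 also shows that, under (I), invertibility of the FIM amounts to exact uniqueness of the source subspaces. Cai and Liu [11] proved an analogous criterion for joint block diagonalization.

Call a transformation $s'^{[k]}=G^{[k]}s^{[k]}$, with each $G^{[k]}$ invertible, *valid* if $s'$ again consists of uncorrelated sources of the same dimensions that satisfy (I). Partition $G^{[k]}$ by sources into blocks $G_{ij}^{[k]}$.

**Proposition C.1.** *Under the assumptions of Theorem 4.1, the model is identifiable if and only if, in every valid transformation, each $G^{[k]}$ has exactly one non-zero block in each block row and each block column.*

*Proof.* Suppose that the model is identifiable. Let $S$ and $S'$ be the joint covariances of all sources before and after a valid transformation $G$. Then $GS=S'G^{-\top}$, so

$$G_{ij}S_{jj}=S'_{ii}(G^{-\top})_{ij},$$

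which has the form (4). If $G_{ij}^{[k]}\neq0$, Lemma 2 and the proof of Theorem 4.1 show that $k$ has the same component in $S'_{ii}$ and $S_{jj}$. They also show that the two restrictions to this component are equivalent, unless it is $\{k\}$. Two non-zero blocks $G_{ij}^{[k]}$ and $G_{ij'}^{[k]}$ would thus place the pair $(j,j')$ in one of the scenarios. Each block row therefore has at most one non-zero block, and invertibility of $G^{[k]}$ gives the claim.

Suppose that the model is not identifiable. By Proposition 4.1, in suitable bases, two sources contain subvectors $c_i$ and $c_j$ with the same partitioned covariance, uncorrelated with each other and with all other coordinates. Replacing them by $(c_i\pm c_j)/\sqrt2$ changes no covariance, so it is a valid transformation. It mixes sources $i$ and $j$. ∎
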